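\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{latexsym}
\begin{document}

\newtheorem{mytheorem}{Proposition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\doublelex}{\mbox{\sc DoubleLex}}
\newcommand{\collapse}{\mbox{coNP $\subseteq$ NP/poly}}

\title{On the Complexity of Partially Breaking Matrix Symmetry
with Row-Wise Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Row and column symmetry is usually broken by fixing an ordering on matrices
and posting a few constraints that the least matrix in each symmetry class
satisfies. We prove that this cannot come close to breaking all symmetry if
the ordering compares matrices one row at a time, however it compares the
rows. Unless \collapse, any polynomial size constraint on $n$ by $n$ 0/1
matrices that keeps the least matrices leaves more than
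$2^{n^{1/4-\epsilon}}$ members of some class, for every $\epsilon>0$ and
infinitely many $n$. Auxiliary variables do not help. For the
lexicographical ordering the bound is $2^{n^{1-\epsilon}}$. We also prove
that finding the least matrix is NP-hard for every such ordering, under
non-uniform reductions in general and under ordinary reductions when the
ordering comes from a polynomial time branching heuristic that completes one
row at a time.
\end{abstract}

\section{Introduction}

Many constraint models contain a matrix of variables whose rows and columns
are interchangeable. The standard remedy is to order the matrices and keep
the least member, or {\em leader}, of each symmetry class. For the
lexicographical ordering, identifying the leader is NP-hard \cite{cglr}.
There are two natural responses. We can change the ordering, or we can post
a weaker constraint which keeps the leaders along with some other matrices.
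Practical methods like \doublelex\ \cite{flener} and Snake-Lex \cite{snake}
do one or both. What can these two responses achieve?

Walsh \cite{walsh} studied the first. He showed that every {\em simple}
ordering, one in which we can convert between assignments and positions in
polynomial time, has an NP-hard leader problem for some symmetry group.
This group is built from the ordering, and need not permute variables or
values. For row and column symmetry itself, Narodytska and Walsh \cite{nw}
proved NP-hardness for the Snake-Lex and Gray code orderings by two separate
reductions. They conjectured intractability for other simple orderings, and
warned that each might need its own proof.

For the second response, lower bounds are known for particular
constructions. For instance, \doublelex\ can leave $n!$ symmetric matrices
of size $2n$ by $2n$ \cite{knw}. Such results do not limit what a cleverer
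constraint might do, and the search for small and strong partial constraints
continues \cite{cjs}. Anders, Brenner and Rattan \cite{abr} proved a barrier
that is independent of the ordering: generating {\em complete} row and
column symmetry breaking constraints in polynomial time would put graph
isomorphism in coNP. However, that conclusion may well be true, and their
theorem does not cover constraints that leave several matrices in a class.

In this paper, we limit both responses at once. We consider every ordering
that compares matrices a row at a time, or a column at a time. The way it
compares one row may depend on the earlier rows in any manner, and need not
even be computable. We consider every polynomial size constraint that keeps
the leaders, with any auxiliary variables. Our main result is that, unless
\collapse, such a constraint must leave more than $2^{n^{1/4-\epsilon}}$
matrices in some class, for infinitely many $n$. For the lexicographical
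ordering we raise this to $2^{n^{1-\epsilon}}$, which is to be compared with
the $2^{O(n\log n)}$ achieved by sorting the rows. The inclusion \collapse\
would collapse the polynomial hierarchy \cite{yap}.

The proof has two steps. We first show that any such ordering can be made to
solve SAT: from a satisfiable formula, we build a matrix whose leader
displays a solution. This gives a single non-uniform proof of the conjecture
of Narodytska and Walsh for all these orderings. A constraint that keeps the
leader and few other matrices therefore discards nearly all solutions of a
formula without ever discarding them all. We then show that no small
constraint can do this unless \collapse.

\section{Background}

We consider $n$ by $n$ matrices with 0/1 entries. The {\em symmetry class}
$[M]$ consists of all matrices obtained from $M$ by permuting rows and
permuting columns. The {\em overlap} of two rows is the number of columns in
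which both have a 1. An {\em ordering} is a total order $\preceq$ on these
matrices for each $n$. The {\em leader} of a class is its least member. A
set $J$ of matrices is an {\em interval} iff $M\preceq M'\preceq M''$ and
$M,M''\in J$ imply $M'\in J$.

An ordering is {\em row-wise} iff, for every matrix $M$, the row indices can
be listed as $\rho_1,\ldots,\rho_n$ so that, for each $i$, the matrices
agreeing with $M$ in rows $\rho_1,\ldots,\rho_i$ form an interval. The list
may depend on $M$. By transposition, all our results also hold for
column-wise orderings.

For example, suppose a backtracking search enumerates all matrices, and
always completes one row before starting another. It may choose rows, cells
and values dynamically. The order in which it reaches the matrices is
row-wise, since the leaves below a node are consecutive. Scanning each row
from the left and trying 0 first gives the lexicographical ordering.
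Alternating the direction of the scan gives Snake-Lex. Trying 1 first
whenever an odd number of 1s has been assigned gives the Gray code ordering.
Reversing a row-wise ordering gives another. Thus sixteen of the twenty
orderings in the still life experiments of \cite{nw} are row-wise or
column-wise. The other four follow a spiral.

A {\em relaxation} of $\preceq$ is a set $B_n$ of matrices, for each $n$,
that contains every leader. Its {\em redundancy} is the maximum of
$|B_n\cap[M]|$ over all $M$. It has {\em polynomial size} iff $B_n$ is
accepted by a nondeterministic circuit of size polynomial in $n$. This
includes any polynomial size CNF formula with auxiliary variables, and any
polynomial number of constraints that can be checked in polynomial time. We
do not require that the constraints be easy to construct. NP/poly is the
class of languages with polynomial size nondeterministic circuits.

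A {\em formula} is a 3-CNF formula with exactly three literal occurrences in
each clause, repetitions being allowed. Two occurrences {\em clash} iff they
are complementary and lie in different clauses. A {\em selection} is a set
of occurrences, one from each clause, no two of which clash. A formula is
satisfiable iff it has a selection. The {\em assignment of} a selection
makes the selected literals true and all remaining variables false. It
satisfies the formula.

\section{Using row-wise orderings}

A reduction for a specific ordering relies on knowing which matrices that
ordering prefers. We will instead let the ordering choose its favourite from
a family of matrices, and then build the reduction around this choice. The
family must be large enough to contain the matrices produced by the
reduction. It must also be so uniform that, whichever member is chosen, its
first rows are hard to reproduce.

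Fix $K\geq6$, and let
$$ P=K^2, \qquad r=3K^3, \qquad n=3Kr=9K^4. $$
We use $3K$ vertices $(i,a)$, where $i\in[1,K]$ and $a\in[1,3]$. A
{\em weighting} $w$ gives each unordered pair of distinct vertices an
integer in $[1,P]$. We encode $w$ as an $n$ by $n$ matrix $N(w)$, in which
each vertex is represented by $r$ identical rows. The columns are as
follows:
\begin{enumerate}
\item for each pair $\{u,v\}$, there are $w(u,v)$ columns with a 1 just in
the rows of $u$ and $v$;
\item for each vertex $u$, there are $r-\sum_{v\neq u}w(u,v)$ columns with a
1 just in the rows of $u$;
\item all other columns are zero.
\end{enumerate}
The count in the second case is positive since $r=3KP$. Every row has $r$
ones, so the first two cases use at most $3Kr=n$ columns. Rows of distinct
vertices $u$ and $v$ have overlap $w(u,v)<r$, and hence are different. Let
$\mathcal F$ be the union of the classes $[N(w)]$ over all weightings $w$.

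Overlaps determine rows of this kind up to a permutation of the columns.

\begin{mytheorem}\label{venn}
Let $y_1,\ldots,y_k$ be 0/1 vectors of length $n$ with $r$ ones each, no
three of which have a 1 in the same position. Let $u_1,\ldots,u_k$ be
distinct vertices such that $y_i$ and $y_j$ have overlap $w(u_i,u_j)$ for
all $i\neq j$. Then some permutation of the columns of $N(w)$ turns the rows
of $u_i$ into $y_i$ for every $i$.
\end{mytheorem}
\myproof
Compare the matrix with rows $y_1,\ldots,y_k$ to the matrix formed from one
row of each $u_i$. In neither does a column have three ones. In both,
$w(u_i,u_j)$ columns have a 1 just in rows $i$ and $j$, and
$r-\sum_{j\neq i}w(u_i,u_j)$ columns have a 1 just in row $i$. The remaining
columns are zero. The two matrices thus have the same multiset of columns.
\myqed

\medskip
Now let $\preceq$ be row-wise, and let $M^*$ be the least matrix in
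$\mathcal F$. Take the list of row indices given for $M^*$ by the definition
of a row-wise ordering. Let $I$ be its shortest initial segment on which
$M^*$ has $K$ different rows, and call these rows $y_1,\ldots,y_K$. Let
$Y(i,j)$ be the overlap of $y_i$ and $y_j$ for $i\neq j$. Note that $I$ and
$Y$ depend only on $\preceq$ and $K$.

We say that a number in $[1,P]$ is {\em spare} iff it is not one of the
$Y(i,j)$. There are at least
$$ K^2-K(K-1)/2 \;=\; K(K+1)/2 \;\geq\; 3K+1 $$
spare numbers. We set one aside as the {\em clash number}. We use $3K$ others
to give a different {\em name} to each pair of the form $\{(i,a),(i,b)\}$.
These choices are made once, independently of any formula.

Given a formula $\varphi$ with $K$ clauses, we identify the vertex $(i,a)$
with the $a$th occurrence in the $i$th clause. The weighting $w_\varphi$
gives the pair $\{(i,a),(j,b)\}$
\begin{enumerate}
\item its name, if $i=j$;
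\item the clash number, if the two occurrences clash;
\item the number $Y(i,j)$, otherwise.
\end{enumerate}
We write $N_\varphi$ for $N(w_\varphi)$. We say that a matrix
$L\in[N_\varphi]$ {\em displays a selection} iff the occurrences represented
by its rows in $I$ form a selection. Part (a) below shows that this is well
defined.

\begin{mytheorem}\label{display}
Let $\preceq$ be row-wise, and $\varphi$ be a formula with $K\geq6$ clauses.
\begin{enumerate}
\item[(a)] Given $L\in[N_\varphi]$, the names and the clash number, we can
determine in polynomial time which occurrence each row of $L$ represents,
and which occurrences clash.
\item[(b)] The leader of $[N_\varphi]$ displays a selection iff $\varphi$ is
satisfiable.
\end{enumerate}
\end{mytheorem}
\myproof
(a) Permuting rows and columns preserves overlaps. A name is the weight of
just one pair. Hence a row represents $(i,a)$ iff its overlaps with the other
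rows include the names of both pairs $\{(i,a),(i,b)\}$ with $b\neq a$. Two
occurrences clash iff the overlap of their rows is the clash number.

(b) If a selection is displayed, then $\varphi$ is satisfiable. Conversely,
suppose $u_1,\ldots,u_K$ is a selection, with $u_i$ in the $i$th clause.
Then $w_\varphi(u_i,u_j)=Y(i,j)$ for all $i\neq j$. As the $y_i$ are
different rows of a matrix in $\mathcal F$, each has $r$ ones and no three
have a 1 in the same position. By Proposition~\ref{venn}, we can permute the
columns of $N_\varphi$ so that the rows of $u_i$ become $y_i$. There are $r$
such rows, and $y_i$ occurs at most $r$ times in $M^*$. We can therefore
permute the rows to obtain a matrix $L'\in[N_\varphi]$ that agrees with
$M^*$ on $I$.

Let $L$ be the leader of $[N_\varphi]$. Since $L\in\mathcal F$, we have
$M^*\preceq L\preceq L'$. The matrices agreeing with $M^*$ on $I$ form an
interval, which contains $M^*$ and $L'$. It thus contains $L$. Hence the rows
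of $L$ in $I$ represent exactly $K$ occurrences, and no pair of these has a
spare weight. It follows that no two of them clash or lie in the same
clause. As there are $K$ clauses, they form a selection.
\myqed

\medskip
This already shows that no row-wise ordering makes leaders easy to find.

\begin{mytheorem}\label{find}
For every row-wise ordering, finding the leader of a matrix under row and
column symmetry is NP-hard under non-uniform polynomial time reductions. If
the ordering is produced by a backtracking search that completes one row at
a time, using a polynomial time branching heuristic, then it is NP-hard
under deterministic polynomial time reductions.
\end{mytheorem}
\myproof
Given $I$ and $Y$, we build $N_\varphi$, ask for its leader, and test whether
this displays a selection. By Proposition~\ref{display}, this decides the
satisfiability of $\varphi$ in polynomial time. The advice $I$ and $Y$ has
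polynomial size and depends only on the number of clauses. In the Appendix,
we compute it in polynomial time for orderings that are produced by a
branching heuristic.
\myqed

\section{Discarding solutions}

We turn next to relaxations. A relaxation keeps the leader of $[N_\varphi]$.
It therefore keeps a matrix that displays a solution, whenever $\varphi$ has
one. If its redundancy is small, it must also discard most solutions when
$\varphi$ has many. We show that these two demands are incompatible unless
\collapse.

The idea comes from work on isolating solutions. Hemaspaandra {\it et al.}
\cite{hnos} proved that nondeterministically singling out one solution of
every satisfiable formula collapses the polynomial hierarchy. Dell
{\it et al.} \cite{dkmw} proved related results for randomized procedures.
We need a version that tolerates exponentially many survivors. We obtain it
by combining a hybrid argument with the minimax theorem, a technique familiar
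from lower bounds on instance compression \cite{drucker}.

Let $\Phi_\ell$ be the set of formulas with $\ell$ clauses over $3\ell$ fixed
variables. A {\em table} $\Psi$ consists of $2t$ formulas
$\psi_{i,\beta}\in\Phi_\ell$, where $i\in[1,t]$ and $\beta\in\{0,1\}$. A
vector $b\in\{0,1\}^t$ is {\em forced} by $\Psi$ iff, for every $i$, the
formula $\psi_{i,b_i}$ is satisfiable and $\psi_{i,1-b_i}$ is not.

\begin{mytheorem}\label{isolate}
Let $t=\ell^c$ for a fixed positive integer $c$. Suppose that, for all large
$\ell$, there is a predicate $A(\Psi,b)$ with a nondeterministic circuit of
size polynomial in $\ell$ such that:
\begin{enumerate}
\item[(i)] $A(\Psi,b)$ holds whenever $b$ is forced by $\Psi$;
\item[(ii)] for each $\Psi$, $A(\Psi,b)$ holds for at most $2^{t-1}$
vectors $b$.
\end{enumerate}
Then \collapse.
\end{mytheorem}
\myproof
A {\em test} $T$ is obtained from $A$ by fixing $b$ and all but one of the
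formulas in $\Psi$. It is a function from $\Phi_\ell$ to $\{0,1\}$ with a
polynomial size nondeterministic circuit. We will recognize the
unsatisfiable formulas by a vote among tests.

(Hybrids) Take any distribution $\mathcal S$ on the satisfiable formulas in
$\Phi_\ell$, and any distribution $\mathcal U$ on the unsatisfiable ones. For
$j\in[0,t]$, consider the following experiment. We pick $b$ uniformly, and
then draw the formulas of $\Psi$ independently. Each $\psi_{i,b_i}$ is drawn
from $\mathcal S$. Each $\psi_{i,1-b_i}$ is drawn from $\mathcal U$ if
$i\leq j$, and from $\mathcal S$ otherwise. Let $p_j$ be the probability that
$A(\Psi,b)$ holds.

When $j=t$, the vector $b$ is forced, so $p_t=1$ by (i). When $j=0$, the
table is independent of $b$, so $p_0\leq1/2$ by (ii). Hence
$p_j-p_{j-1}\geq1/(2t)$ for some $j$. These two experiments differ only in
the distribution of $\psi_{j,1-b_j}$. By averaging, we can fix $b$ and the
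other formulas so as to get a test $T$ with
$$ \mathrm E_{\psi\sim\mathcal U}\,T(\psi)
 - \mathrm E_{\psi'\sim\mathcal S}\,T(\psi') \;\geq\; \frac1{2t}. $$

(Minimax) Consider the finite zero-sum game in which one player picks an
unsatisfiable $\psi$ and a satisfiable $\psi'$, whilst the other picks a test
$T$ and receives $T(\psi)-T(\psi')$. Against a mixed strategy of the first
player, the expected payoff depends only on its two marginals $\mathcal U$
and $\mathcal S$. The value of the game is therefore at least $1/(2t)$. By
the minimax theorem, there is a distribution on tests such that
$\mathrm E_T\,T(\psi)-\mathrm E_T\,T(\psi')\geq1/(2t)$ for every such pair.
So there is a threshold $\theta$ such that $\mathrm E_T\,T(\psi)$ is at least
$\theta+1/(4t)$ for every unsatisfiable $\psi$, and at most $\theta-1/(4t)$
for every satisfiable $\psi$.

(Voting) Draw $q$ tests independently from this distribution. For a fixed
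$\psi$, Hoeffding's inequality bounds by $2e^{-q/(8t^2)}$ the probability
that the fraction of tests which accept is $1/(4t)$ or more from its mean.
There are $(6\ell)^{3\ell}$ formulas in $\Phi_\ell$. Hence, for some
$q=O(t^2\ell\log\ell)$, there is a list of $q$ tests such that each
$\psi\in\Phi_\ell$ is unsatisfiable iff at least $\theta q$ of the tests
accept it. A nondeterministic circuit can check this by guessing that many
accepting tests together with their witnesses. Thus unsatisfiability, which
is coNP-complete, is in NP/poly.
\myqed

\medskip
To apply this, we encode the $i$th pair in a table as a single formula
$\chi_i$. We first rename variables so that the $2t$ formulas have none in
common, and introduce a switch variable $z_i$. Each clause
$\lambda_1\vee\lambda_2\vee\lambda_3$ of $\psi_{i,0}$ becomes
$$ (z_i\vee\lambda_1\vee x)\wedge(\neg x\vee\lambda_2\vee\lambda_3), $$
where $x$ is a fresh variable. We treat the clauses of $\psi_{i,1}$ in the
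same way, with $\neg z_i$ in place of $z_i$. The resulting formula $\chi_i$
has $4\ell$ clauses. It has a satisfying assignment with $z_i=\beta$ iff
$\psi_{i,\beta}$ is satisfiable.

\section{Partial symmetry breaking is intractable}

We can now prove our main result. It applies to any row-wise ordering and to
any way of relaxing it.

\begin{mytheorem}\label{main}
Let $\epsilon>0$. Unless \collapse, every polynomial size relaxation of every
row-wise ordering has redundancy greater than $2^{n^{1/4-\epsilon}}$ for
infinitely many $n$.
\end{mytheorem}
\myproof
We may assume $\epsilon<1/4$. Suppose $B_n$ is a polynomial size relaxation
with redundancy at most $2^{n^{1/4-\epsilon}}$ for all large $n$. Let
$c=\lceil1/\epsilon\rceil$, $t=\ell^c$, $K=4t\ell$ and $n=9K^4$. Given a
table $\Psi$, let $\varphi=\chi_1\wedge\cdots\wedge\chi_t$. This formula has
$K$ clauses.

Define $A(\Psi,b)$ to hold iff some $L\in B_n\cap[N_\varphi]$ displays a
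selection whose assignment has $z_i=b_i$ for all $i$. A nondeterministic
circuit with $I$ and $Y$ built in can compute $N_\varphi$, guess the row and
column permutations that give $L$, and guess a witness for $L\in B_n$. Its
size is polynomial in $\ell$. We check the two conditions of
Proposition~\ref{isolate}.

(i) If $b$ is forced, then $\varphi$ is satisfiable and all its satisfying
assignments have $z_i=b_i$ for every $i$. By Proposition~\ref{display}(b),
the leader of $[N_\varphi]$ displays a selection. The leader belongs to
$B_n$. Hence $A(\Psi,b)$ holds.

(ii) By Proposition~\ref{display}(a), each matrix in $[N_\varphi]$ displays
at most one selection. The number of vectors $b$ for which $A(\Psi,b)$ holds
is therefore at most the redundancy. Now
$$ n^{1/4-\epsilon}\;\leq\;2K^{1-4\epsilon}
 \;=\;O\big(\ell^{(c+1)(1-4\epsilon)}\big)\;=\;O(\ell^{c-3}), $$
which is at most $t-1$ for large $\ell$.

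It follows that \collapse.
\myqed

\medskip
Taking redundancy 1 shows that, under the same assumption, the leaders of a
row-wise ordering cannot be recognized in polynomial time, or described by a
polynomial size formula with auxiliary variables.

For the lexicographical ordering we can do better. This ordering treats
independent blocks of a matrix independently, so we can give each pair of
formulas a small block of its own.

\begin{mytheorem}\label{lex}
Let $\epsilon>0$. Unless \collapse, every polynomial size relaxation of the
lexicographical ordering has redundancy greater than $2^{n^{1-\epsilon}}$ for
infinitely many $n$.
\end{mytheorem}
\myproof
We may assume $\epsilon<1$. Suppose $B_n$ is a polynomial size relaxation
with redundancy at most $2^{n^{1-\epsilon}}$ for all large $n$. Let
$c=\lceil5/\epsilon\rceil$, $t=\ell^c$, $K=6\ell$, $n_0=9K^4$ and $n=tn_0$.
We take $\ell$ so large that $t\leq2^\ell$. We use the construction of
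Section~3 for the lexicographical ordering on $n_0$ by $n_0$ matrices.

Given a table $\Psi$, we form $\varphi_i$ by appending to $\chi_i$ two
clauses for each of the $\ell$ binary digits of $i-1$. With fresh variables
$f$, $g$ and $h$ for each digit, these are $f\vee g\vee g$ followed by either
$f\vee h\vee h$ or $\neg f\vee h\vee h$, according to the digit. The new
clauses can always be satisfied, and their clashes determine $i$. Each
$\varphi_i$ has $K$ clauses. Let $N$ be the block diagonal matrix with blocks
$N_{\varphi_1},\ldots,N_{\varphi_t}$ and zeros elsewhere.

Consider any $L\in[N]$. As all weights are positive, two rows of $L$ come
from the same block iff their overlap is positive. Within a block, the
overlaps identify the occurrences and their clashes, as in
Proposition~\ref{display}(a). The clashes in turn identify the block. Thus
$L$ determines the block and the occurrence that each of its rows represents.
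We number the rows of each block from 1 to $n_0$ in the order in which they
appear in $L$. We say that $L$ {\em displays} $b$ iff, for every $i$, the
rows of block $i$ with numbers in $I$ represent a selection of $\varphi_i$
whose assignment has $z_i=b_i$. Each $L$ displays at most one vector.

Define $A(\Psi,b)$ to hold iff some $L\in B_n\cap[N]$ displays $b$. As
before, $A$ has a polynomial size nondeterministic circuit. Condition (ii) of
Proposition~\ref{isolate} holds for large $\ell$, since
$$ n^{1-\epsilon}\;=\;O\big(\ell^{(c+4)(1-\epsilon)}\big)\;=\;O(\ell^{c-1}). $$

For condition (i), suppose $b$ is forced, and let $L$ be the leader of $[N]$.
Fix row and column permutations that take $N$ to $L$. Let $L_i$ be the
submatrix of $L$ on the rows and columns to which block $i$ is sent. Outside
$L_i$, these rows and columns contain only zeros. Permuting them amongst
themselves therefore changes no entry outside $L_i$. Moreover, the
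lexicographical ordering scans the cells of $L_i$ row by row from left to
right. If $L_i$ were not the lexicographical leader of $[N_{\varphi_i}]$, we
could thus make $L$ smaller. So it is this leader. As $\varphi_i$ is
satisfiable, Proposition~\ref{display}(b) shows that $L_i$ displays a
selection. As $b$ is forced, its assignment has $z_i=b_i$. Hence $L$ displays
$b$, and $L\in B_n$.

By Proposition~\ref{isolate}, \collapse.
\myqed

\medskip
The exponent $1-\epsilon$ is essentially the best possible. Insisting that
the rows are sorted is a polynomial size relaxation of the lexicographical
ordering. It leaves at most one matrix for each permutation of the columns,
so its redundancy is at most $n!=2^{O(n\log n)}$.

Some restriction on the ordering is also needed. Babai's algorithm
\cite{babai} computes a canonical member of each symmetry class in
quasipolynomial time. If we order the canonical matrices before all the
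others, then leaders can be found in quasipolynomial time.
Proposition~\ref{find} therefore cannot extend to all orderings unless NP has
quasipolynomial size circuits. This ordering is not known to be simple, so it
does not refute the conjecture of \cite{nw}.

\section{Conclusions}

We have studied the two usual responses to the hardness of lex-leader for row
and column symmetry. Changing to another row-wise or column-wise ordering
leaves the leader NP-hard to find, under non-uniform reductions in general.
Weakening the constraint to one of polynomial size leaves exponentially many
matrices in some class, unless the polynomial hierarchy collapses. Under this
assumption, exponential worst case redundancy is unavoidable for
\doublelex, for Snake-Lex, and for every polynomial size strengthening of
them that keeps their leaders.

Our results concern the worst symmetry class, and do not prevent such
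constraints from working well on typical matrices. They also do not cover
orderings that interleave rows and columns, such as spiral or diagonal
scans. We do not settle the conjecture of Narodytska and Walsh for these.
Finally, we do not know if the exponent $1/4$ in Proposition~\ref{main} can
be raised to 1 for every row-wise ordering.

\section*{Appendix: Branching heuristics}

To finish the proof of Proposition~\ref{find}, we remove the advice when the
ordering comes from a branching heuristic. Such a heuristic is given $n$ and
the assignments made so far. In time polynomial in $n$, it returns the next
cell and the value to try first. It always completes one row before starting
another. For the list of row indices of a matrix, we take the order in which
the rows are completed on its branch.

\begin{mytheorem}
For an ordering produced by such a heuristic, $I$ and $Y$ can be computed in
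time polynomial in $K$.
\end{mytheorem}
\myproof
The matrix $M^*$ is the first leaf of the search tree that lies in
$\mathcal F$. We follow its branch by taking the first value at each node iff
the resulting partial assignment extends to a member of $\mathcal F$. We stop
once $K$ different rows have been completed. It remains to decide these
extension questions.

At any such node, the completed rows extend to a member of $\mathcal F$. Let
their distinct values be $y_1,\ldots,y_k$, where $k<K$. One further row $y$
can be added iff one of two conditions holds:
\begin{enumerate}
\item $y$ equals some $y_i$ that has so far been used fewer than $r$ times;
or
\item $y$ has $r$ ones, has no 1 in a column where two of the $y_i$ have a 1,
and has overlap between 1 and $P$ with each $y_i$.
\end{enumerate}
One of these is necessary by the definition of $\mathcal F$. The first is
sufficient since every row of a matrix in $\mathcal F$ occurs $r$ times. For
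the second, choose a weighting that has the required overlaps on $k+1$
vertices and the value 1 elsewhere. Then apply Proposition~\ref{venn} and
permute the rows.

We must test if the partly assigned current row has a completion of either
kind. For the first kind, we try each $y_i$. For the second, we partition the
columns into groups. Columns covered by two of the $y_i$ may receive no ones.
For each $i$, the columns covered only by $y_i$ must receive between 1 and
$P$ ones in total. The uncovered columns are unrestricted. Together with the
cells already assigned, this confines the number of ones in each group to an
interval of integers, every member of which can be achieved. A completion
exists iff all these intervals are non-empty and $r$ lies in their sum. This
takes polynomial time to check.
\myqed

\end{document}
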